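# A Euclidean Metric Realization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2026, Wegmann repaired Spivak's metric realization, the functor underlying the theory of UMAP, by replacing its Euclidean simplices with $\ell_1$ simplices. He showed that no other $\ell_p$ metric works. We determine how much Euclidean geometry can be restored by any other choice of norms. Every choice multiplies the distances of all datasets by one factor $c\in[0,1]$. We prove that the least possible Euclidean distortion of the $n$-simplex is
$$(1+o(1))\sqrt{\tfrac{4}{\pi^2}\log^2 n+\tfrac12c^2n},$$
uniformly in $c$, and we give explicit norms that attain it. A norm that is not uniformly equivalent to $\ell_1$ collapses the realized nerve of every dataset to a point. Without the assumption of a norm, we prove a sharp lower bound on the curvature of the simplices, which only the Fisher–Rao metric attains.

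## 1 Introduction

In 2009, Spivak [14] proposed to realize a fuzzy simplicial set as a metric space by gluing Euclidean simplices of varying sizes. McInnes et al. [12] based their account of UMAP on this construction. For the gluing to define the intended functor, all face and degeneracy maps have to be non-expansive. Wegmann [15] pointed out that the Euclidean degeneracy maps are not, and rebuilt the theory with the $\ell_1$ metric.

This repair is far from Euclidean: an $\ell_1$ simplex of dimension $n$ needs distortion of order $\sqrt n$ to embed in Hilbert space. Our goal is to find out exactly how much better another repair can do. We call a choice of metrics on the simplices *admissible* if it makes the face and degeneracy maps non-expansive.

After collecting background in Section 2, we study the realization for an arbitrary admissible metric in Section 3. On the nerve of a dataset, it multiplies all distances between data points by a *scale factor* $c$ that does not depend on the dataset. For a norm, $c$ turns out to be the best constant in a lower bound by the $\ell_1$ norm.

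Section 4 contains our main result, Theorem 4.8. For every admissible norm with scale factor $c$, the Euclidean distortion of the $n$-simplex is at least $(1-o(1))R(n,c)$, where
$$R(n,c):=\sqrt{\frac{4}{\pi^2}\log^2n+\frac{c^2n}{2}}.$$
The error term depends only on $n$, so the theorem also covers the range where the two summands are comparable. For each $c$, one explicit norm attains the bound asymptotically. In particular, the distortion can be lowered from order $\sqrt n$ to $\frac2\pi\log n$ and no further, but any improvement to $o(\sqrt n)$ forces $c=0$.

In Section 5 we allow metrics that do not come from norms. With edges of length 1, the simplices cannot be CAT($\kappa$) for any $\kappa<\pi^2/4$. At $\kappa=\pi^2/4$ there is exactly one admissible metric up to isomorphism. It has $c=1$ and distortion below $1.12$ in every dimension.

### 1.1 The Choice of Metric in Earlier Work

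We list the closest earlier results and say what we add to them.

1. Wegmann [15, Section 4.2] shows that $\ell_1$ is admissible and that $\ell_p$ is not for $1<p<\infty$. He traces the faulty definition from [14] to [12] and [1]. His remark concerns only these metrics, and leaves open whether a slight modification of the Euclidean metric is admissible. Theorem 4.8 and Proposition 4.10 rule this out for every such $p$.

2. The finite realizations of McInnes et al. [12] and Jardine [8] keep only the vertices of each simplex, so the question does not arise for them. Drinfeld [6] defines a functorial metric on geometric realizations that does not come from a norm. He uses it to describe the topology.

3. Admissible norms are the counterpart, for vectors of sum zero, of the subadditive norms of Brunel and Sucheston [4]; see [13, Section 2.1] for a summary. Our extremal examples use the square variation norm of James [7].

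4. The orders of magnitude in Section 4 can be reached with classical tools.

   (a) A lower bound of order $\log n$ follows from the work of Kwapień and Pełczyński [9] on triangular matrices. Applying the sharp estimate of Mathias [11] directly gives the constant $1/\pi$.

   (b) An upper bound of order $\log n$ for the square variation follows from the dyadic Rademacher–Menshov argument, in the form used by Lewko and Lewko [10].

   (c) A lower bound of order $c\sqrt n$ follows by averaging over signs.

   Our contribution here is the exact asymptotic formula, including the constant $2/\pi$ and the fact that the two obstructions add in squares. We know of no earlier determination of this constant, even for James's norm alone.

5. The monotonicity of the Fisher–Rao metric is classical. Čencov [5] characterized it among Riemannian metrics by its behavior under Markov maps. Theorem 5.2 uses only order-preserving maps and replaces smoothness by a curvature bound.

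## 2 Background

This section fixes notation and recalls the established results that we use. We assume familiarity with simplicial sets and Fourier series. Logarithms are natural.

### 2.1 Simplicial Normed Sets

Let $[n]=\{0,\dots,n\}$ and let $\Delta^n\subseteq\mathbb R^{n+1}$ be the convex hull of $e_0,\dots,e_n$. Differences of its points lie in
$$V_n=\Big\{v\in\mathbb R^{n+1}\;\Big|\;\sum_a v_a=0\Big\}.$$
We write $v(I)=\sum_{a\in I}v_a$ and $\mathrm{TV}(v)=\frac12\|v\|_1$. A map $f:[k]\to[n]$ induces the linear map $f_*$ with $f_*e_a=e_{f(a)}$. The composites of face and degeneracy maps are the maps $f_*$ for *monotone*, that is weakly increasing, $f$.

**Definition 2.1** [15, Section 3.3]**:** A **simplicial normed set** is a simplicial set $S$ in which each simplex $s$ has a **size** $\|s\|\in[0,\infty)$, such that $\|f^*s\|\le\|s\|$ for all monotone $f$.

Passing to the membership strength $\exp(-\|s\|)$ identifies these objects with simplicial fuzzy sets.

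**Example 2.2** [15, Section 4.5]**:** The **finite singular nerve** $\mathrm{FinSing}(X)$ of a finite metric space $(X,d_X)$ has all maps $s:[n]\to X$ as $n$-simplices. The size of $s$ is the diameter of its image.

### 2.2 Distortion and Curvature Bounds

The **distortion** of an injective map between metric spaces is the product of its Lipschitz constant and that of its inverse. For normed simplices, nonlinear maps give no advantage.

**Lemma 2.3** [2, Chapters 6–7]**:** Let $N$ be a norm on $V_n$ and $1<p<\infty$. If $(\Delta^n,N)$ embeds in $L_p$ with distortion $D$, then there is a linear map $T:V_n\to L_p$ with $\|Tv\|\le N(v)\le D\|Tv\|$.

One obtains $T$ by differentiating the rescaled embedding at a suitable interior point.

A geodesic space is **CAT($\kappa$)** if its triangles are at least as thin as their comparison triangles in the model surface of curvature $\kappa$. For $\kappa>0$ this is required for perimeters below $2\pi/\sqrt\kappa$. The condition becomes weaker as $\kappa$ grows. We use the following facts about CAT(1) spaces [3, Chapters I.1 and II.1]:

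- Points at distance less than $\pi$ are joined by a unique geodesic.
- Alexandrov angles satisfy the triangle inequality.
- The angles of a triangle of perimeter less than $2\pi$ are at most those of its spherical comparison triangle.

## 3 Admissible Metrics and Their Realizations

Wegmann's explicit description of the metric realization [15, Section 4.3] makes sense for metrics other than $\ell_1$. We introduce these metrics in Section 3.1. In Section 3.2 we compute what their realizations do to a dataset.

### 3.1 Admissible Metrics

**Definition 3.1:** An **admissible metric** $d$ is a family of metrics $d_n$ on $\Delta^n$, inducing the standard topologies, such that $d_1(e_0,e_1)=1$ and $f_*$ is non-expansive for every monotone $f$.

If $d_n(x,y)=N(x-y)$ for a family of norms $N$ on the spaces $V_n$, we call $N$ an **admissible norm**. We write $D_n(d)$, or $D_n(N)$, for the infimum of the distortions of embeddings of $(\Delta^n,d_n)$ in Hilbert space.

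**Lemma 3.2:** For an admissible metric, injective monotone maps induce isometric embeddings. Every admissible norm satisfies
$$\max_k|v([k])|\le N(v)\le \mathrm{TV}(v).$$

**Proof:** An injective monotone map has a monotone left inverse, which gives the first claim. In particular $N(e_a-e_b)=1$ for $a\ne b$.

The map that sends $[k]$ to $0$ and everything else to $1$ sends $v$ to $v([k])(e_0-e_1)$. This gives the lower bound. If $\mathrm{TV}(v)=1$, the positive and negative parts $v^\pm$ lie in $\Delta^n$. Then $v$ is the convex combination $\sum_{a,b}v_a^+v_b^-(e_a-e_b)$, so $N(v)\le1$. $\square$

**Example 3.3:** For $1\le p<\infty$, the **$p$-variation** is
$$J_p(v)=\max_{\mathcal I}\Big(\frac12\sum_{I\in\mathcal I}|v(I)|^p\Big)^{1/p},$$
where $\mathcal I$ ranges over the partitions of $[n]$ into intervals. It is admissible because monotone maps pull intervals back to intervals. We have $J_1=\mathrm{TV}$. Hence, for $c\in[0,1]$, the norm
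$$N^c:=\max(J_2,\;c\cdot\mathrm{TV})$$
is admissible as well.

**Definition 3.4:** The **realization** $\mathrm{Re}_d(S)$ of a simplicial normed set $S$ is the quotient, in extended pseudo-metric spaces, of
$$\coprod_{n,\;s\in S_n}(\Delta^n,\|s\|\,d_n)$$
by the relations $[f^*s,u]=[s,f_*u]$.

For $d=\mathrm{TV}$ this is Wegmann's classical metric realization with all distances halved. By the universal property of the quotient [15, Section 4.1], a map on $\mathrm{Re}_d(S)$ is non-expansive if and only if it is $\|s\|$-Lipschitz for $d_n$ on the simplex indexed by each $s$.

### 3.2 The Scale Factor

The points of a dataset $X$ are the vertices of $\mathrm{FinSing}(X)$. The edge between $x$ and $y$ shows that their realized distance is at most $d_X(x,y)$. Higher simplices may provide shortcuts, and two points suffice to measure this effect.

**Definition 3.5:** Let $P=\{0,1\}$ with distance 1. The **scale factor** $c(d)\in[0,1]$ is the distance between the two vertices of $\mathrm{Re}_d(\mathrm{FinSing}(P))$.

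**Proposition 3.6:** For every finite metric space $X$ and all $x,y\in X$, the distance between $x$ and $y$ in $\mathrm{Re}_d(\mathrm{FinSing}(X))$ is $c(d)\,d_X(x,y)$.

**Proof:** The inclusion of $\{x,y\}$ in $X$ gives the upper bound.

For the lower bound we integrate over level sets, as in the Choquet integral. Let $h$ be the distance from the vertex $0$ in $\mathrm{Re}_d(\mathrm{FinSing}(P))$. Let $g_t:X\to P$ be the indicator function of $\{z\mid d_X(x,z)>t\}$, and set
$$\Phi[s,u]=\int_0^{d_X(x,y)}h[g_t\circ s,u]\,dt.$$
This respects the gluing relations. The simplex $g_t\circ s$ has size 1 for $t$ in an interval of length at most $\|s\|$, and size 0 otherwise. Hence $\Phi$ is non-expansive. Finally, $\Phi(x)=0$ and $\Phi(y)=c(d)\,d_X(x,y)$. $\square$

For norms, the scale factor can be read off without forming a quotient.

**Proposition 3.7:** Let $N$ be an admissible norm.

1. We have $c(N)=\inf N(v)/\mathrm{TV}(v)$, where the infimum ranges over all $n$ and all nonzero $v\in V_n$.
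2. If $c(N)>0$, then the identity $\mathrm{Re}_{\mathrm{TV}}(S)\to\mathrm{Re}_N(S)$ multiplies distances by factors in $[c(N),1]$, for every $S$.
3. If $c(N)=0$, then all distances in $\mathrm{Re}_N(\mathrm{FinSing}(X))$ vanish, for every finite metric space $X$.

**Proof:** In the realization of a nerve, the point $[s,u]$ depends on $s$ only through its restriction to the support of $u$.

1. Denote the infimum by $c'$. Let $\mathrm{TV}(v)=1$ and let $s:[n]\to P$ be the indicator function of the support of $v^+$. Then $[s,v^+]$ and $[s,v^-]$ are the two vertices, so $c(N)\le N(v)$. Conversely, the function $[s,u]\mapsto c'\,u(s^{-1}(1))$ is non-expansive and takes the values $0$ and $c'$ at the vertices.

2. This follows from $c(N)\,\mathrm{TV}\le N\le\mathrm{TV}$.

3. Fix a point $[s,u]$, a vertex $x$ and $\varepsilon>0$. Choose $v$ with $\mathrm{TV}(v)=1$ and $N(v)<\varepsilon$.

   We may split a coordinate of $v$ into two adjacent coordinates of the same sign. This preserves $\mathrm{TV}$. It does not increase $N$, because the result is a convex combination of the images of $v$ under two face maps. After finitely many splittings, every nonzero partial sum of $u$ is a partial sum of $v^+$. Then $f_*v^+=u$ for a monotone $f$.

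   Define a simplex $s'$ by $s'(a)=s(f(a))$ if $v_a>0$ and $s'(a)=x$ otherwise. Then $[s',v^+]=[s,u]$ and $[s',v^-]=x$. These points have distance at most $\varepsilon\operatorname{diam}X$. $\square$

**Example 3.8:** The vector $(1,-1,\dots,1,-1)$ with $2k$ entries has $\mathrm{TV}=k$ and $J_p=k^{1/p}$. Hence $\max(J_p,c\cdot\mathrm{TV})$ has scale factor exactly $c$ for $p>1$. In particular, $c(N^c)=c$.

## 4 The Distortion of Normed Simplices

We now determine the least distortion that is compatible with a given scale factor. Section 4.1 gives the upper bound for $N^c$. For the lower bound, we replace an arbitrary Euclidean norm by a translation invariant one in Section 4.2. In Section 4.3 we split the variance of a random vertex into a short-range and a long-range part. Each part accounts for one summand of $R(n,c)^2$. Section 4.4 treats embeddings in $L_p$.

For a finitely supported $F:\mathbb Z\to\mathbb R$, we write $\hat F(\theta)=\sum_aF(a)e^{ia\theta}$.

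### 4.1 The Square Variation

We compare $J_2$ with a discrete Sobolev norm of order $1/2$. Set
$$\|F\|_*^2=\frac1{2\pi}\int_0^{2\pi}|1-e^{i\theta}|\,|\hat F(\theta)|^2\,d\theta,\qquad W(F)^2=\sup_{a_0<\dots<a_k}\sum_{j=1}^k|F(a_j)-F(a_{j-1})|^2,$$
and
$$\gamma_n=\frac4\pi\sum_{h\ge1}\frac{\min(h,n+1)}{4h^2-1}=\frac1\pi\log n+O(1).$$

**Lemma 4.1:** If $F$ is supported in $[n]$, then $\|F\|_*^2\le\gamma_nW(F)^2$.

**Proof:** The Fourier series of $|\sin(\theta/2)|$ can be written as
$$|1-e^{i\theta}|=\frac4\pi\sum_{h\ge1}\frac{|1-e^{ih\theta}|^2}{4h^2-1}.$$
By Parseval's identity,
$$\|F\|_*^2=\frac4\pi\sum_{h\ge1}\frac1{4h^2-1}\sum_a|F(a+h)-F(a)|^2.$$
Each residue class modulo $h$ contributes at most $W(F)^2$ to the inner sum. At most $\min(h,n+1)$ classes meet $[n]$. $\square$

We apply this lemma twice, once to a vector and once to a functional that attains its norm.

**Lemma 4.2:** There is a Euclidean norm $H_1$ on $V_n$ with $H_1\le J_2\le2\gamma_nH_1$.

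**Proof:** For $v\in V_n$, let $F(a)=v([a])$ for $a\in[n]$ and $F(a)=0$ otherwise. Then $\hat v=(1-e^{i\theta})\hat F$ and $W(F)^2=2J_2(v)^2$. By Lemma 4.1, the Euclidean norm $H_1(v)=\|F\|_*/\sqrt{2\gamma_n}$ is at most $J_2(v)$.

Choose a partition $\mathcal I$ with $\sum_Iv(I)^2=2J_2(v)^2$, and set $G=\sum_Iv(I)\mathbf 1_I$. An increasing sequence enters each interval $I$ at most once and leaves it at most once. Since $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$, we get
$$W(G)^2\le4\sum_Iv(I)^2=8J_2(v)^2.$$
Parseval's identity, the Cauchy–Schwarz inequality and Lemma 4.1 now give
$$2J_2(v)^2=\sum_aG(a)v_a\le\|G\|_*\|F\|_*\le\sqrt{8\gamma_n}\,J_2(v)\cdot\sqrt{2\gamma_n}\,H_1(v).\qquad\square$$

**Proposition 4.3:** For all $n\ge1$ and $c\in[0,1]$, we have $D_n(N^c)^2\le4\gamma_n^2+c^2(n+1)/2$.

**Proof:** Let $H_2(v)=\|v\|_2/\sqrt2$. The partition into single points shows $H_2\le J_2$. By the Cauchy–Schwarz inequality, $\mathrm{TV}^2\le\frac{n+1}2H_2^2$. With $\alpha=4\gamma_n^2$ and $\beta=c^2(n+1)/2$, we obtain
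$$(N^c)^2\le\alpha H_1^2+\beta H_2^2\le(\alpha+\beta)(N^c)^2.$$
The middle term is the square of a Euclidean norm. $\square$

### 4.2 A Translation Invariant Quadratic Form

For the lower bound, fix a large $n$, an admissible norm $N$ with scale factor $c$, and a Euclidean norm $H$ on $V_n$ with
$$H\le N\le D\cdot H.$$
Let $r$ be the odd integer in $[\log n,\log n+2)$. All implied constants in Sections 4.2 and 4.3 are absolute.

Let $V$ be the space of finitely supported functions $\mathbb Z\to\mathbb R$ with sum zero, and let $\tau^t$ be translation by $t$. By Lemma 3.2, $N$ extends to a translation invariant norm on $V$. It is not increased by monotone maps $\mathbb Z\to\mathbb Z$, and it satisfies $c\cdot\mathrm{TV}\le N\le\mathrm{TV}$.

Let $g:\mathbb Z\to[n]$ send each integer to the nearest element of $[n]$. Define
$$Q(v)=\frac1n\sum_{t\in\mathbb Z}H(g_*\tau^tv)^2\qquad(v\in V).$$
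Only finitely many terms are nonzero, so $Q$ is a translation invariant, positive semidefinite quadratic form. We call $v$ **short** if its support has diameter at most $n/r$.

**Lemma 4.4:** Every short $v\in V$ satisfies
$$(1-1/r)\,N(v)^2/D^2\le Q(v)\le(1+1/r)\,N(v)^2.$$

**Proof:** Let the support have diameter $k$. At least $n-k$ translates of $v$ are supported in $[n]$, and each contributes at least $N(v)^2/D^2$ to the sum. At most $n+k$ translates have a nonzero image under $g_*$. Each of these contributes at most $N(v)^2$, because $g$ is monotone. $\square$

Let $u$ be a random finitely supported function that has finitely many possible outcomes, all with the same sum. We define
$$\operatorname{Var}(u)=\mathbb E\,Q(u-\mathbb Eu).$$
This variance is additive over independent summands. It equals $\frac12\mathbb E\,Q(u-u')$ for an independent copy $u'$. If $u\in V$, it is at most $\mathbb E\,Q(u)$.

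**Lemma 4.5:** There is a finite positive measure $\mu$ on the circle such that, for all such $u$,
$$\operatorname{Var}(u)=\int\frac{\mathbb E\,|\hat u(\theta)-\mathbb E\hat u(\theta)|^2}{|1-e^{i\theta}|^2}\,d\mu(\theta).$$
The integrand is extended continuously to $\theta=0$.

**Proof:** The $Q$-inner products of $e_0-e_1$ with its translates form a positive definite sequence. By Herglotz's theorem, they are the Fourier coefficients of a finite positive measure $\mu$. Every $v\in V$ is a finite sum $\sum_tF(t)\tau^t(e_0-e_1)$. Then $Q(v)=\int|\hat F|^2d\mu$ and $\hat v=(1-e^{i\theta})\hat F$. Apply this to $v=u-\mathbb Eu$ and take expectations. $\square$

### 4.3 The Lower Bound

Set $m=\lfloor n/(5r^3)\rfloor$ and $M=2rm$. We assume that $n$ is large enough to have $7\le r\le m$. Let $\rho$ be the uniform distribution on the $r$ consecutive integers centered at $0$. Let $\sigma$ be the uniform distribution on $\{1,\dots,M\}$. Define
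$$A=\operatorname{Var}(e_a)\ \text{ for } a\sim\rho*\sigma,\qquad B=\operatorname{Var}(e_a)\ \text{ for } a\sim\rho.$$
Since $A=\frac12\mathbb E\,Q(e_a-e_{a'})$ and these differences are short, Lemma 4.4 gives
$$0<A\le\tfrac12(1+1/r).\tag{1}$$

The scale factor forces the short-range part $B$ to be large.

**Lemma 4.6:** We have $D^2B\ge(1-O(1/\log n))\,c^2n/4$.

**Proof:** Let $1\le h<r$. Divide the pairs $\{t,t+h\}\subseteq[n]$ into two classes according to the parity of $\lfloor t/h\rfloor$. The pairs within a class are disjoint. For a class of $k$ pairs, averaging over independent signs gives
$$D^2\sum_tH(e_t-e_{t+h})^2=D^2\,\mathbb E\,H\Big(\sum_t\pm(e_t-e_{t+h})\Big)^2\ge c^2k^2,$$
because every signed sum has $\mathrm{TV}=k$. The two classes together contain at least $n-r$ pairs. Therefore
$$D^2Q(e_0-e_h)\ge\frac{c^2(n-r)^2}{2n}.$$
Two independent samples $a,a'$ from $\rho$ differ with probability $1-1/r$, and $B=\frac12\mathbb E\,Q(e_a-e_{a'})$. The claim follows. $\square$

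The degeneracy maps force the long-range part $A-B$ to be large. To see this, we line up truncated Hilbert kernels with alternating signs. A degeneracy then merges the adjacent halves of neighboring kernels, which doubles their mass.

**Lemma 4.7:** We have
$$D^2(A-B)\ge\Big(1-O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac{4\log^2n}{\pi^2}\,A.$$

**Proof:**

**1. The kernel.** Set
$$\psi=\sum_{h=1}^m\Big(1-\frac hm\Big)\frac{e_h-e_{-h}}h,\qquad\varphi=\psi*\rho,\qquad L=\sum_{a>0}\varphi(a).$$
The function $\varphi$ is odd and supported in $[-2m,2m]$. The term with index $h$ contributes $(1/h-1/m)\,\rho((-h,h])\ge0$ to $L$, and $\rho((-h,h])=1$ for $h\ge r$. Hence
$$L\ge\log(m/r)-1\ge\log n-O(\log\log n).\tag{2}$$

The function $\hat\psi/i=2\sum_h(1-h/m)\sin(h\theta)/h$ is a Fejér mean of the function $\pi-\theta$ on $(0,2\pi)$. Since the Fejér kernel is nonnegative, $|\hat\psi|\le\pi$. It follows that
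$$|\hat\varphi|^2(1-|\hat\sigma|^2)\le\pi^2\Big((1-|\hat\rho\hat\sigma|^2)-(1-|\hat\rho|^2)\Big).$$
The left side is the numerator in Lemma 4.5 for $u=\tau^a\varphi$ with $a\sim\sigma$. The two inner brackets on the right are the numerators for $A$ and $B$. Thus
$$\operatorname{Var}(\tau^a\varphi)\le\pi^2(A-B).\tag{3}$$

**2. The test vector.** Take independent $a_1,\dots,a_r\sim\sigma$, set $t_j=2jM+a_j$, and let
$$v=\sum_{j=1}^r(-1)^j\tau^{t_j}\varphi.$$
By (3) and independence, $\operatorname{Var}(v)\le r\pi^2(A-B)$. Convolution with $\rho$ does not increase $\mathrm{TV}$, and $\mathrm{TV}(\tau^h\sigma-\tau^{-h}\sigma)\le2h/M$. Therefore
$$N(\mathbb Ev)\le\mathrm{TV}(\mathbb Ev)\le r\,\mathrm{TV}(\psi*\sigma)\le\frac{2rm}{M}=1.\tag{4}$$

**3. Its image under a monotone map.** Take independent $b_0,\dots,b_r$ with $b_j-2jM\sim\rho*\sigma$. These integers are strictly increasing. Let $f$ be the monotone map that sends $(t_j,t_{j+1}]$ to $b_j$, where $t_0=-\infty$ and $t_{r+1}=\infty$. Consecutive $t_j$ are more than $2m$ apart, so $f_*\tau^{t_j}\varphi=L(e_{b_j}-e_{b_{j-1}})$. Hence
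$$w:=f_*v=L\,(e_{b_0}-2e_{b_1}+2e_{b_2}-\dots+2e_{b_{r-1}}-e_{b_r}).$$
By independence, $\operatorname{Var}(w)=(4r-2)L^2A$.

By Lemma 3.2, the number $\omega=N(w)$ does not depend on the $b_j$, and $\omega\ge L$. Admissibility gives $N(v)\ge\omega$. With (4), every outcome therefore satisfies
$$N(v-\mathbb Ev)\ge\omega-1\ge(1-1/L)\,\omega.$$

**4. Comparison.** All outcomes of $v$ and $w$ are supported in $[-M,(2r+2)M]$. This interval has length at most $5r^2m\le n/r$, so $w$ and $v-\mathbb Ev$ are short. Lemma 4.4 yields
$$(4r-2)L^2A=\operatorname{Var}(w)\le(1+1/r)\,\omega^2$$
and
$$(1-1/r)(1-1/L)^2\,\omega^2\le D^2\operatorname{Var}(v)\le r\pi^2D^2(A-B).$$
Eliminating $\omega$ and using (2) proves the lemma. $\square$

The two lemmas bound complementary parts of the same variance, so we can add them.

**Theorem 4.8:** There is a sequence $\varepsilon_n=O(\log\log n/\log n)$ such that every admissible norm $N$ satisfies
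$$D_n(N)\ge(1-\varepsilon_n)\,R(n,c(N)).$$
For every $c\in[0,1]$, the admissible norm $N^c$ has scale factor $c$ and satisfies
$$D_n(N^c)\le R(n,c)+O(1).$$
The implied constants are absolute.

**Proof:** By Lemma 2.3, an embedding of distortion $D$ provides a Euclidean norm $H$ as in Section 4.2. Lemmas 4.6 and 4.7 and inequality (1) give
$$D^2=\frac{D^2(A-B)}A+\frac{D^2B}A\ge\Big(1-O\Big(\frac{\log\log n}{\log n}\Big)\Big)\Big(\frac{4\log^2n}{\pi^2}+\frac{c(N)^2n}2\Big).$$
The second claim follows from Example 3.8 and Proposition 4.3. $\square$

On Spivak's regular simplex of odd dimension $n$, collapsing each half of the vertices to one vertex stretches a distance by $\sqrt{(n+1)/2}$. The theorem tells us how much is gained by choosing a Euclidean simplex of another shape.

**Corollary 4.9:** For every Euclidean norm on $V_n$, there is a monotone $f:[n]\to[n]$ such that $f_*$ has operator norm at least $\frac2\pi\log n-O(\log\log n)$. For $H_1$, all these operator norms are at most $\frac2\pi\log n+O(1)$.

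**Proof:** Let $C$ be the largest of these operator norms for a Euclidean norm $H$. For $v\in V_k$, let $N(v)$ be the maximum of $H(f_*v)$ over all monotone $f:[k]\to[n]$. Up to a scalar, $N$ is an admissible norm. On $V_n$ we have $H\le N\le C\cdot H$, so Theorem 4.8 bounds $C$ from below. The second claim follows from
$$H_1(f_*v)\le J_2(f_*v)\le J_2(v)\le2\gamma_nH_1(v).\qquad\square$$

### 4.4 Other Exponents

Wegmann excludes all $\ell_p$ metrics with $1<p<\infty$. If we give up the exact constants, the classical tools from Section 1.1 quantify this for every such $p$.

**Proposition 4.10:** Let $1<p<\infty$ and $q=\min(p,2)$. Among admissible norms with scale factor $c$, the least distortion of $\Delta^n$ in $L_p$ for $n\ge3$ is
$$\log n+c\,n^{1-1/q},$$
up to factors that depend only on $p$.

**Proof:** Let $T$ and $D$ be as in Lemma 2.3. For $a\in[n]$, set
$$v^{(a)}=\sum_{b\in[n],\,b\ne a}\frac{e_b-e_0}{b-a}.$$
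For $a\le n/2$, the coordinates of $v^{(a)}$ beyond $a$ sum to at least $\log(n/2)$. Hence $N(v^{(a)})\ge\log(n/2)$ by Lemma 3.2. By M. Riesz's theorem, convolution with the kernel $1/h$ is bounded on $\ell_p(\mathbb Z)$. By Fubini's theorem, it is then bounded on $\ell_p(\mathbb Z;L_p)$. Since $\|T(e_b-e_0)\|\le1$, we get $\sum_a\|Tv^{(a)}\|^p=O_p(n)$. Thus $D$ is at least of order $\log n$.

Next, let $k=\lfloor(n+1)/2\rfloor$. Since $L_p$ has type $q$, some signed sum $v=\sum_{j<k}\pm(e_{2j}-e_{2j+1})$ satisfies $\|Tv\|=O_p(k^{1/q})$. As $N(v)\ge ck$, the distortion is at least of order $c\,n^{1-1/q}$.

For $p\ge2$, the upper bound follows from Proposition 4.3, because $L_p$ contains Hilbert space isometrically. For $p<2$, use the norm $\max(J_p,c\cdot\mathrm{TV})$. Let $\mathcal I_1,\dots,\mathcal I_\lambda$ be the $\lambda=O(\log n)$ dyadic partitions of $[n]$. The formula
$$\|Tv\|^p=\sum_a|v_a|^p+\frac1\lambda\sum_{j=1}^\lambda\sum_{I\in\mathcal I_j}|v(I)|^p$$
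describes a linear map into $\ell_p$ with $\|Tv\|^p\le4J_p(v)^p$. Every interval is a disjoint union of at most $2\lambda$ dyadic intervals. Hölder's inequality therefore gives $J_p(v)\le2\lambda\|Tv\|$. It also gives $\mathrm{TV}(v)\le(n+1)^{1-1/p}\|Tv\|$. $\square$

## 5 A Euclidean Metric Realization?

So far, our lower bounds have concerned norms. One could still hope for flat simplices on which the degeneracy maps act nonlinearly. In Section 5.1 we show that this is impossible and identify the least curved alternative. Section 5.2 discusses the consequences.

### 5.1 Spherical Simplices

Let $O^n$ be the set of unit vectors in $\mathbb R^{n+1}$ with nonnegative coordinates, equipped with the angular metric. Taking square roots of the coordinates identifies $\Delta^n$ with $O^n$. After normalization, this gives the **Fisher–Rao metric**
$$d^{FR}(x,y)=\frac2\pi\arccos\sum_a\sqrt{x_ay_a}.$$

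**Example 5.1:** The metric $d^{FR}$ is admissible and its simplices are CAT($\pi^2/4$). It has scale factor 1, and $D_n(d^{FR})\le\pi/\sqrt8$ for all $n$.

**Proof:** By the Cauchy–Schwarz inequality on each fiber, applying $f_*$ does not decrease $\sum_a\sqrt{x_ay_a}$. This holds for every map $f$, monotone or not. So $d^{FR}$ is admissible, and $[s,u]\mapsto s_*u$ is a non-expansive map from the realization of $\mathrm{FinSing}(P)$ to $\Delta^1$. The latter gives $c(d^{FR})=1$.

The simplices are convex subsets of spheres of radius $2/\pi$. For angles up to $\pi/2$, the ratio of arc to chord lies in $[1,\pi/\sqrt8]$. $\square$

The next proof includes a spherical case of Alexandrov's rigidity lemma for triangles; compare [3, Chapter II.2].

**Theorem 5.2:** Let $d$ be an admissible metric.

1. If $(\Delta^2,d_2)$ is CAT($\kappa$), then $\kappa\ge\pi^2/4$.
2. If every $(\Delta^n,d_n)$ is CAT($\pi^2/4$), then there are isometries $(\Delta^n,d^{FR})\to(\Delta^n,d_n)$ that commute with all face and degeneracy maps. In particular, $\mathrm{Re}_d$ and $\mathrm{Re}_{d^{FR}}$ are naturally isomorphic.

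**Proof:** We multiply $d$ by $\pi/2$, so that the critical curvature becomes 1. Let $Y$ be the face of $\Delta^n$ opposite to $e_0$. The degeneracy onto $\Delta^1$ that collapses $Y$ shows
$$d(e_0,y)\ge\pi/2\qquad\text{for all }y\in Y.\tag{5}$$

**The curvature bound.** Suppose that $\Delta^2$ is CAT($\kappa$) with $\kappa<1$. We may assume $\kappa>0$. The edge $Y$ is a non-expansive retract of $\Delta^2$, so it contains a geodesic from $e_1$ to $e_2$.

The comparison triangle for $e_0,e_1,e_2$ is equilateral with angular side length $\alpha=\sqrt\kappa\,\pi/2<\pi/2$. Its angular median $\beta$ satisfies $\cos\beta\cos(\alpha/2)=\cos\alpha$, so $\beta<\alpha$. The midpoint of the geodesic in $Y$ then violates (5).

**The isometries.** Now let all simplices be CAT(1). By induction, we construct isometries $j_n:O^n\to\Delta^n$ that send each $e_a$ to $e_a$. The case $n=0$ is trivial.

The map $j_{n-1}$ identifies $Y$ with $O^{n-1}$. By comparison and (5), the points of $Y$ at distance exactly $\pi/2$ from $e_0$ form a convex set. This set contains the vertices of $Y$, so it is all of $Y$. We define $j_n$ by sending each meridian from $e_0$ to a point of $O^{n-1}$ isometrically onto the corresponding geodesic $[e_0,y]$.

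Let $y\ne y'$ in $Y$, and let $x$ and $x'$ be interior points of $[e_0,y]$ and $[e_0,y']$. Bars denote the corresponding points of $O^n$. Comparison gives $d(x,x')\le d(\bar x,\bar x')$ and $d(x,y')\le d(\bar x,\bar y')$. We prove the reverse inequalities.

A point of $[y,e_0]$ at distance $\varepsilon$ from $y$ has distance at least $\varepsilon$ from all of $Y$, by (5). Pair it with the point of $[y,y']$ at distance $\varepsilon^2$ from $y$. Their Euclidean comparison angle at $y$ has cosine at most $\varepsilon/2$. Hence $\angle_y(e_0,y')\ge\pi/2$, and likewise $\angle_{y'}(e_0,y)\ge\pi/2$.

Angle comparison at $y$ now gives $d(x,y')=d(\bar x,\bar y')$. So $\bar x,\bar y,\bar y'$ is a comparison triangle for $x,y,y'$, and
$$\angle_{y'}(x,e_0)\ge\frac\pi2-\angle_{y'}(x,y)\ge\frac\pi2-\angle_{\bar y'}(\bar x,\bar y)=\angle_{\bar y'}(\bar x,\bar e_0).$$
Angle comparison at $y'$ gives $d(x,x')\ge d(\bar x,\bar x')$. By continuity, $j_n$ is an isometric embedding.

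Since geodesics are unique, an isometric embedding of $O^k$ in $\Delta^n$ is determined by its values on the vertices. So $j_n$ agrees with $j_{n-1}$ on every facet, and it maps $\partial O^n$ homeomorphically onto $\partial\Delta^n$. If $j_n$ missed an interior point, radial projection from that point would yield a retraction of the ball $O^n$ onto its boundary. Thus $j_n$ is surjective.

**Naturality.** Let $f:[k]\to[n]$ be monotone and set $g=j_n^{-1}f_*j_k$. This map is non-expansive, and it sends the face spanned by a nonempty fiber $f^{-1}(b)$ to $e_b$. The cosine of the distance from $\xi\in O^k$ to that face is $(\sum_{f(a)=b}\xi_a^2)^{1/2}$. The cosine of the distance from $g(\xi)$ to $e_b$ is $g(\xi)_b$. Hence
$$g(\xi)_b^2\ge\sum_{f(a)=b}\xi_a^2,$$
which also holds for empty fibers. Both sides sum to 1 over $b$, so equality holds for each $b$. In squared coordinates, this says $g=f_*$. $\square$

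### 5.2 Discussion

We return to the question of how far the repair in [15] can be improved.

1. Among norms, the $\ell_1$ repair is essentially forced if the realization is to distinguish data points. By Proposition 3.7, every other admissible norm either collapses all nerves or gives a realization that is uniformly bi-Lipschitz to Wegmann's. Only $\mathrm{TV}$ has scale factor 1.

2. Functoriality alone permits simplices that are much closer to Euclidean ones. The limit is $\frac2\pi\log n$, and Theorem 4.8 gives the cost of each scale factor to leading order. We have not determined the second-order term. For $c=0$, our bounds differ by $O(\log\log n)$.

3. The restriction to norms in Theorem 4.8 is necessary, by Example 5.1. Spherical simplices give a Riemannian repair of Spivak's construction that preserves all distances in a dataset. Flat simplices, and more generally CAT(0) simplices, are excluded by Theorem 5.2.

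4. Our results concern the realization by full simplices. The finite realization of McInnes et al. and the UMAP algorithm do not depend on a metric in the interior of a simplex, and we make no claim about the performance of the algorithm.

## Notation Translation Table

| Object | Notation here | Notation in [15] |
|---|---|---|
| map of simplices induced by $f$ | $f_*$ | $G(f)$ |
| $\ell_1$ simplex of size $a$ | $(\Delta^n,2a\cdot\mathrm{TV})$ | $\Delta^{n,a}$ |
| $\ell_1$ realization | $\mathrm{Re}_{\mathrm{TV}}$ with distances doubled | $\mathit{CMetRe}$ |
| finite singular nerve | $\mathrm{FinSing}$ | $\mathit{Fin\text{-}CSing}_{-\log}$ |
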